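# Game Dynamics with Power Payoffs Attain the Karger–Motwani–Sudan Exponent on Graphs Covered by k Cliques

Claude

*Autonomous unpublished manuscript*

Payoff-monotonic game dynamics are simple and effective heuristics for the maximum clique problem, and experiments indicate that annealing a regularization parameter steers them away from poor local solutions. In this letter, we prove worst-case guarantees of this kind. Consider an $n$-vertex graph that can be covered by $k$ cliques, for a fixed $k\ge 2$, and whose complement has average degree $d\ge 2$. We show that the annealed imitation heuristic of Pelillo and Torsello, under a suitable schedule, returns a clique of size $\Omega(n/d^{1-1/k})$. Without annealing, it may return a single edge even when $k=2$. We then raise the variables of the Motzkin-Straus program to a power and show that the guarantee becomes $\Omega(n/(d^{1-2/k}\log d))$. Up to a logarithmic factor, this is the bound that Karger, Motwani, and Sudan obtained by semidefinite programming, and we prove it under a strictly weaker hypothesis. Both results hold for any payoff-monotonic dynamics, provided that each stage ends at a point satisfying first- and second-order conditions. Randomly perturbed replicator dynamics do so with probability one. The proofs use a second Lyapunov function shared by the whole payoff-monotonic family. Finally, a discrete-time version yields a deterministic polynomial-time algorithm, free of semidefinite programming, that finds a clique of size $\Omega(m^{3/(k+1)}/\log m)$ in any graph with clique number at least $n/k+m$.

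## 1 Introduction

The maximum clique problem is NP-hard to approximate within $n^{1-\varepsilon}$ on $n$-vertex graphs (Zuckerman, 2007). Strong guarantees can therefore be expected only under a promise on the input. Two promises are classical: the graph contains a clique of linear size, or its vertices can be covered by $k$ cliques. The latter says that the complement graph is $k$-colorable.

The main tool under these promises is semidefinite programming. Karger, Motwani, and Sudan (1998) showed how to find an independent set of size $\tilde\Omega(n/d^{1-2/k})$ in a $k$-colorable graph of degree $d$, where the tilde hides logarithmic factors. Halperin, Nathaniel, and Zwick (2002) reduced the hidden factor to $(\log d)^{1/k}$. The method needs only a *vector* $k$-coloring, and under that hypothesis the exponent is optimal (Feige, Langberg, & Schechtman, 2004). Alon and Kahale (1998) deduced that a clique of size $\tilde\Omega(m^{3/(k+1)})$ can be found whenever the clique number is at least $n/k+m$.

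The best bounds known to us that avoid semidefinite programming are polynomially weaker. For the last problem, Boppana and Halldórsson (1992) obtain $\Omega(m^{1/(k-1)})$. For 3-colorable graphs, Kawarabayashi and Thorup (2012) use $\tilde O(n^{4/11})$ colors, against the $\tilde O(n^{1/4})$ of Karger et al. With semidefinite methods, this last bound has since been lowered to $O(n^{0.1537})$ (Deguchi, Kawarabayashi, Yoneda, & Yoneda, 2026).

A separate line of work applies evolutionary game dynamics to the quadratic program of Motzkin and Straus (1965) (Pelillo, 1995; Bomze, 1997). Bomze, Budinich, Pelillo, and Rossi (2002) proposed to start with a negative regularization parameter and raise it gradually. Pelillo and Torsello (2006) extended the framework to payoff-monotonic dynamics and the annealing to imitation dynamics. The rationale is that small cliques are unstable in the early stages. However, those stages typically end at spurious solutions, which are not cliques, and the stability analysis says nothing about them. The benefit of annealing has thus remained an experimental finding.

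This letter shows that spurious solutions carry the information needed for a proof. Suppose that the graph is covered by $k$ cliques. At any local solution, the regularization term then accounts for at least a fraction $1/k$ of the cost, so each annealing step makes a definite gain. Accumulating these gains gives cliques of size $\Omega(n/d^{1-1/k})$. The same argument applies when the variables are raised to a power, and the best power gives the semidefinite exponent $1-2/k$ (theorem 2 and corollary 1). These bounds require that no stage stop at a strict saddle. They hold on a class of graphs strictly larger than the one treated by Karger et al. (proposition 2).

We also give a discrete-time version, which keeps one number per vertex and leaves saddles along eigenvectors. Up to logarithmic factors, it recovers the Alon-Kahale bound and the $n^{1/4}$ coloring bound in deterministic polynomial time (section 6).

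Several ingredients have precedents. Our second-order inequality is a weighted relative of Hoffman's (1970) bound on the chromatic number. The critical power is the exponent in Borell's (1982) reverse hypercontractive inequality. Vector solutions serve as directions of infinitesimal motion in the Brownian rounding of Abbasi-Zadeh et al. (2020), but there the vectors must be computed, whereas here they appear only in the analysis. Optimized vertex weights have recently been used to color clique-free graphs fractionally (Davies, Dhawan, Methuku, Nguyen, & Seo, 2026). For maximum cut, Trevisan (2012) replaced semidefinite programming by eigenvectors, at the price of a weaker ratio.

## 2 Payoff-Monotonic Dynamics with Power Payoffs

Let $G$ be a graph on $\{1,\dots,n\}$ with adjacency matrix $A_G$. Throughout, $H$ denotes the complement of $G$, $B$ the adjacency matrix of $H$, and $d$ the average degree of $H$. Cliques of $G$ are independent sets of $H$.

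A prime denotes transposition, $\mathbf e$ is the all-ones vector, and $\Delta=\{\mathbf x\ge 0:\mathbf e'\mathbf x=1\}$. For a set $C$, we write $x(C)=\sum_{i\in C}x_i$, and $\mathbf x^C$ is the uniform distribution on $C$.

Given $0<p\le 1$ and $\beta>0$, put $M=B+\beta I$ and consider the program

$$
\text{minimize}\quad c_\beta(\mathbf x)=\mathbf y'M\mathbf y,\qquad\text{where } y_i=x_i^{1/p},\ \ \mathbf x\in\Delta. \tag{2.1}
$$

We call $c_\beta$ the *cost*. Since $A_G+\alpha I=\mathbf e\mathbf e'-M$ for $\alpha=1-\beta$, the case $p=1$ is the regularized Motzkin-Straus program. Negative values of $\alpha$ correspond to $\beta>1$.

Define the payoff of strategy $i$ as

$$
\pi_i(\mathbf x)=-\frac p2\,\frac{\partial c_\beta}{\partial x_i}=-x_i^{1/p-1}(M\mathbf y)_i .
$$

For $p=1$, this is the usual payoff $((A_G+\alpha I)\mathbf x)_i$ minus one. A dynamics $\dot x_i=x_ig_i(\mathbf x)$, with $\sum_i x_ig_i(\mathbf x)=0$, is *payoff-monotonic* if

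$$
g_i(\mathbf x)>g_j(\mathbf x)\iff \pi_i(\mathbf x)>\pi_j(\mathbf x).
$$

We require $g$ to be $C^1$, on all of $\Delta$ when $p=1$ and on its interior when $p<1$. The *replicator dynamics* is the case $g_i=\pi_i+c_\beta$.

We call $\mathbf x\in\Delta$ a *second-order point* if the cost, restricted to the face having $\mathbf x$ in its relative interior, has zero gradient and positive semidefinite Hessian at $\mathbf x$. Every local solution of program 2.1 is a second-order point.

**Proposition 1.** *The cost is nonincreasing under any payoff-monotonic dynamics. Under the replicator dynamics, almost every interior trajectory converges to a second-order point.*

**Proof.** Using $\sum_ix_ig_i=0$, we have

$$
\dot c_\beta=-\frac2p\sum_i x_ig_i\pi_i=-\frac1p\sum_{i,j}x_ix_j(g_i-g_j)(\pi_i-\pi_j)\le0 .
$$

Now consider the replicator dynamics. On each face, it is a descending gradient flow of the cost for a multiple of the metric $\sum_i dx_i^2/x_i$.

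For $p=1$, every trajectory converges (Losert & Akin, 1983). For $p<1$, the payoff $\pi_i$ tends to zero with $x_i$, while $c_\beta$ is bounded away from zero. Hence $\dot x_i>0$ whenever $x_i>0$ is small enough. An interior trajectory therefore stays in a compact subset of the interior, where the flow is analytic, and it converges by Łojasiewicz's theorem (see Absil, Mahony, & Andrews, 2005).

At a stationary point that is not a second-order point, the Jacobian has a positive eigenvalue. By the center-stable manifold theorem, the initial states converging to such points form a null set (Lee et al., 2019, applied to the time-one map). ∎

## 3 A Second Lyapunov Function

For a nonnegative vector $\mathbf z\ne\mathbf 0$, let

$$
\Phi_\beta(\mathbf z)=\sum_{i:\,z_i>0}\frac{z_i}{((B+\beta I)\mathbf z)_i}.
$$

This function is lower semicontinuous and invariant under scaling. The value $\Phi_1(\mathbf e)=\sum_i1/(\deg_H(i)+1)$ is the Caro-Wei lower bound on the clique number of $G$. Balasundaram and Butenko (2006) studied $\Phi_1$ as an objective function, and Guigues (2026) showed that a function of this form grows under one particular update rule. In fact, it is monotone for the whole payoff-monotonic family.

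**Theorem 1.** *Let $p=1$. Then $\Phi_\beta$ is nondecreasing under any payoff-monotonic dynamics. If a trajectory starting at $\mathbf z$ converges to $\mathbf x^C$ for a maximal clique $C$, then $|C|\ge\beta\,\Phi_\beta(\mathbf z)$.*

**Proof.** The support is constant along a trajectory, and all sums below range over it. Put $\ell_i=(M\mathbf x)_i=-\pi_i>0$. Then

$$
\begin{aligned}
\dot\Phi_\beta&=\sum_i\frac{x_ig_i}{\ell_i}-\sum_{i,j}\frac{x_iM_{ij}x_jg_j}{\ell_i^2}
=\sum_{i,j}M_{ij}x_ix_j\,\frac{g_i-g_j}{\ell_i^2}\\
&=\frac12\sum_{i,j}M_{ij}x_ix_j\,(g_i-g_j)\left(\frac1{\ell_i^2}-\frac1{\ell_j^2}\right).
\end{aligned}
$$

Every term is nonnegative, because $g_i>g_j$ exactly when $\ell_i<\ell_j$.

If $C$ is a maximal clique, all entries of $M\mathbf x^C$ are positive. Hence $\Phi_\beta$ is continuous at $\mathbf x^C$, where its value is $|C|/\beta$. ∎

It therefore suffices to reach a point where $\Phi_\beta$ is large, whether or not that point resembles a clique.

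## 4 Second-Order Points and Clique Covers

For a real number $k\ge2$, we say that $H$ is *$k$-colorable on average* if for every $\mathbf y\ge0$ there is a symmetric matrix $K$ with

$$
K_{ii}=1\ \text{ for all } i,\qquad K\succeq \frac{\mathbf e\mathbf e'}k,\qquad \sum_{i,j}B_{ij}\,y_iy_jK_{ij}\le0 . \tag{4.1}
$$

This holds when $G$ is covered by $k$ cliques. Indeed, make the cliques disjoint, and let $K_{ij}=1$ if $i$ and $j$ lie in the same one and $K_{ij}=0$ otherwise. The middle condition is then the Cauchy-Schwarz inequality.

More generally, $H$ is *vector $k$-colorable* if there are unit vectors $\mathbf u_i$ with $\mathbf u_i'\mathbf u_j\le-1/(k-1)$ on every edge. In that case $K_{ij}=1/k+(1-1/k)\mathbf u_i'\mathbf u_j$ satisfies conditions 4.1. Our hypothesis lets $K$ depend on $\mathbf y$, and this makes it strictly weaker.

**Proposition 2.** *For every $k_0\ge2$, there are arbitrarily large graphs that are 13-colorable on average but not vector $k_0$-colorable.*

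**Proof.** See appendix B.

To study second-order points, we use logarithmic coordinates on the support of $\mathbf x$. Write $x_i=e^{ph_i}/\sum_je^{ph_j}$, so that

$$
E(\mathbf h):=\frac12\ln c_\beta(\mathbf x)=\frac12\ln\sum_{i,j}M_{ij}e^{h_i+h_j}-\frac1p\ln\sum_ie^{ph_i}. \tag{4.2}
$$

The numbers $\mu_{ij}=M_{ij}y_iy_j/c_\beta(\mathbf x)$ form a symmetric probability distribution on pairs. Denote its marginal by $a_i=\sum_j\mu_{ij}$. Differentiating equation 4.2 gives

$$
\nabla E=\mathbf a-\mathbf x,\qquad
\nabla^2E=\operatorname{diag}(\mathbf a)+(\mu_{ij})-2\mathbf a\mathbf a'-p\left(\operatorname{diag}(\mathbf x)-\mathbf x\mathbf x'\right). \tag{4.3}
$$

At a second-order point, $\mathbf a=\mathbf x$, and $\nabla^2E$ has nonnegative inner product with every positive semidefinite matrix $K$. That is,

$$
\sum_{i,j}\mu_{ij}K_{ij}\ \ge\ (2-p)\,\mathbf x'K\mathbf x-(1-p)\sum_ix_iK_{ii}. \tag{4.4}
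$$

Define

$$
\theta=\frac{2-p}{k}-(1-p)=p\left(1-\frac1k\right)-\left(1-\frac2k\right). \tag{4.5}
$$

Thus $\theta=1/k$ for $p=1$, and $\theta>0$ exactly when $p>(k-2)/(k-1)$.

**Lemma 1.** *If $H$ is $k$-colorable on average, then at every second-order point*

$$
\frac{\beta\,\mathbf y'\mathbf y}{c_\beta(\mathbf x)}=\sum_i\mu_{ii}\ \ge\ \theta .
$$

**Proof.** Take $K$ from conditions 4.1. The left side of inequality 4.4 is at most $\sum_i\mu_{ii}$. Since $\mathbf x'K\mathbf x\ge1/k$, the right side is at least $\theta$. ∎

For $\beta=1$, define the *nominal size* of $\mathbf x$ as

$$
N(\mathbf x)=c_1(\mathbf x)^{-p/(2-p)}.
$$

For a clique $C$, we have $N(\mathbf x^C)=|C|$. When $p<1$, the nominal size of a general point may far exceed the clique number. The next lemma says how much of it can be turned into a clique.

**Lemma 2.** *Let $\beta=1$, and let $\mathbf x$ be a second-order point of nominal size $N$. Then $\Phi_1(\mathbf y)\ge N\sum_i\mu_{ii}$. If $p=1$, then $\Phi_1(\mathbf y)=N$.*

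**Proof.** At any point of $\Delta$, the definitions give

$$
\Phi_1(\mathbf y)=\sum_{i:\,x_i>0}\frac{\mu_{ii}}{a_i},\qquad \mu_{ii}=x_i\,(Nx_i)^{(2-p)/p}\le a_i . \tag{4.6}
$$

Here $a_i=x_i$, so the inequality yields $a_i\le1/N$. This proves the first claim. For $p=1$, the $i$th term of the sum equals $Nx_i$, which proves the second. ∎

## 5 Clique Sizes Guaranteed by Annealed Dynamics

Fix $p$ and a schedule $\beta_1>\beta_2>\dots>\beta_J=1$ whose steps are at most 1. The case $J=1$ is allowed.

**Algorithm**

1. Let $\mathbf x^0$ be the barycenter of $\Delta$.
2. For $j=1,\dots,J$, run any payoff-monotonic dynamics with parameters $(p,\beta_j)$ from $\mathbf x^{j-1}$ until it converges to a second-order point $\mathbf x^j$. Let $\mathbf y^j$ be the corresponding vector in program 2.1.
3. From the point of $\Delta$ proportional to $\mathbf y^J$, run any payoff-monotonic dynamics with parameters $(1,\frac12)$ until it converges to $\mathbf x^C$ for a maximal clique $C$. Return $C$.

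For $p=1$ and imitation dynamics, this is the annealed imitation heuristic of Pelillo and Torsello (2006, Figure 2), with $\hat\alpha=\frac12$ and a schedule ending at $\alpha=0$.

As in their experiments, the state may be perturbed to leave saddles. We require that the perturbations in step 2 together multiply the cost by at most 2, and that those in step 3 together divide $\Phi_{1/2}$ by at most 2. An execution is *complete* if it meets these requirements and every stage converges as stated.

With the replicator dynamics, completeness is easy to arrange. Start each stage from a uniformly random interior point in a sufficiently small neighborhood of the prescribed starting point. By proposition 1, each stage then converges to a second-order point with probability one. In step 3, the support of that point is a clique, since an edge $ij$ of $H$ would give the negative curvature $M_{ii}+M_{jj}-2M_{ij}=-1$. The point is uniform on this clique by stationarity. The clique is maximal because the trajectory is interior (Pelillo & Torsello, 2006, proposition 6).

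**Theorem 2.** *Suppose that $H$ is $k$-colorable on average and $(k-2)/(k-1)<p\le1$. Then every complete execution returns a clique with*

$$
|C|\ \ge\ \frac{\theta\,n}{16}\left(\frac{\beta_1^{\,\theta}}{d+\beta_1}\right)^{p/(2-p)} .
$$

*For $p=1$, the leading factor $\theta$ can be omitted.*

**Proof.** The initial cost is $c_{\beta_1}(\mathbf x^0)=(d+\beta_1)\,n^{1-2/p}$. By lemma 1, each change of parameter gives

$$
c_{\beta_{j+1}}(\mathbf x^j)=c_{\beta_j}(\mathbf x^j)-(\beta_j-\beta_{j+1})\|\mathbf y^j\|^2
\le c_{\beta_j}(\mathbf x^j)\exp\left(-\theta\,\frac{\beta_j-\beta_{j+1}}{\beta_j}\right).
$$

Since the steps are at most 1,

$$
\sum_{j<J}\frac{\beta_j-\beta_{j+1}}{\beta_j}\ \ge\ \int_1^{\beta_1}\frac{du}{u+1}\ \ge\ \ln\frac{\beta_1}2 .
$$

The dynamics never raise the cost, the perturbations at most double it, and $2^\theta\le2$. Hence

$$
c_1(\mathbf x^J)\le4\,(d+\beta_1)\,\beta_1^{-\theta}\,n^{1-2/p}.
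$$

Since $p/(2-p)\le1$, it follows that

$$
N:=N(\mathbf x^J)\ \ge\ \frac n4\left(\frac{\beta_1^{\,\theta}}{d+\beta_1}\right)^{p/(2-p)}.
$$

By lemmas 1 and 2, we have $\Phi_{1/2}(\mathbf y^J)\ge\Phi_1(\mathbf y^J)\ge\theta N$. In step 3, the dynamics never lower $\Phi_{1/2}$, by theorem 1, and the perturbations at most halve it. Its limit is $2|C|$, so $|C|\ge\theta N/4$. For $p=1$, lemma 2 gives $N$ in place of $\theta N$. ∎

**Corollary 1.** *Suppose that $H$ is $k$-colorable on average, as it is when $G$ is covered by $k$ cliques. Let $\beta_1=d+1$ and $L=\lceil\ln(d+2)\rceil$.*

*a. For $p=1$, every complete execution returns a clique with*

$$
|C|\ge\frac{n}{32\,(d+1)^{1-1/k}} .
$$

*b. For $p=(k-2+1/L)/(k-1)$, every complete execution returns a clique with*

$$
|C|\ge\frac{n}{64\,kL\,(d+1)^{1-2/k}} .
$$

**Proof.** We have $d+\beta_1\le2(d+1)$. By equation 4.5, $1-\theta=(2-p)(1-1/k)$, so

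$$
\frac{(1-\theta)\,p}{2-p}=p\left(1-\frac1k\right)=1-\frac2k+\theta .
$$

Part a now follows from theorem 2 with $\theta=1/k$. In part b, $\theta=1/(kL)$, and hence $(d+1)^\theta\le e^{1/k}<2$. ∎

The exponent in part b is optimal for graphs that are $k$-colorable on average. Indeed, for every $k>2$ and $\varepsilon>0$, there are vector $k$-colorable graphs of arbitrarily large maximum degree $D$ with no independent set larger than $n/D^{1-2/k-\varepsilon}$ (Feige et al., 2004).

In part b, the gain comes from the power, and annealing in $\beta$ improves the bound by only a constant factor. In part a, annealing is essential, as the following example shows.

**Proposition 3.** *Let $G$ consist of two disjoint cliques of size $n/2\ge3$, joined by a single edge $uv$. Let $p=1$ and $0<\beta<1$. Then any payoff-monotonic dynamics, started sufficiently near the barycenter, converges to $\mathbf x^{\{u,v\}}$.*

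**Proof.** Consider the segment of states with $x_u=x_v=\sigma/2$ and all other coordinates equal. For $\sigma<1$ and $i\notin\{u,v\}$,

$$
(M\mathbf x)_u=(M\mathbf x)_v=\frac{1-\sigma+\beta\sigma}2\ \le\ \frac12\ <\ \frac12+\frac{\beta(1-\sigma)}{n-2}=(M\mathbf x)_i .
$$

Equal payoffs give equal growth rates, so the segment is invariant. On it, $\sigma$ increases from its value at the barycenter to 1.

The limit corresponds to a maximal clique and is therefore asymptotically stable (Pelillo & Torsello, 2006, corollary 1). Its basin of attraction is open and contains the barycenter. ∎

On the same graph, corollary 1a with $k=2$ guarantees a clique of size at least $\sqrt n/32$.

## 6 Clique Finding in Polynomial Time

Exact convergence is not needed. A discrete-time payoff-monotonic dynamics, pushed off saddles along eigenvectors, reaches a good enough point in polynomially many steps. If the resulting clique is small, the final state certifies that no clique carries much of its mass.

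**Theorem 3.** *Fix an integer $k\ge3$, and let $L=\lceil\ln(d+2)\rceil$. There is a deterministic polynomial-time algorithm that, given any graph $G$, returns a clique $C$ and a rational point $\bar{\mathbf x}\in\Delta$ such that*

$$
|C|\ge\frac{n}{20\,k^2L\,(d+1)^{1-2/k}}
$$

*whenever at least one of the following holds:*

*a. $H$ is $k$-colorable on average.*

*b. Some clique $O$ of $G$ has $\bar x(O)\ge1/k$.*

**Proof.** See appendix A.

Case b lets us replace a clique cover by a single large clique. We combine it with the neighborhood recursion of Wigderson (1983) and the local-ratio method of Bar-Yehuda and Even (1985).

**Theorem 4.** *Fix an integer $k\ge2$. There is a deterministic polynomial-time algorithm, using no semidefinite programming, that finds a clique of size $\Omega(m^{3/(k+1)}/\ln(m+2))$ in any graph with clique number at least $n/k+m$, where $m\ge1$. The implied constant depends only on $k$.*

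**Proof.** We first construct a procedure $P_k$. Given a set $X$ of $r\ge1$ vertices, it returns one of two objects:

- a clique in $X$ of size at least $b_k\,r^{3/(k+1)}/\ln(r+2)$, where $b_k>0$ is a constant;
- a *certificate*, that is, a rational distribution $\mathbf x$ on $X$ with $x(O)\le1/k$ for every clique $O$.

For $k=2$, either $X$ is a clique, or the uniform distribution on an edge of $H[X]$ is a certificate.

Let $k\ge3$ and $D=r^{k/(k+1)}$. Suppose that some vertex $v$ has at least $D$ neighbors in $H[X]$, and apply $P_{k-1}$ to these neighbors. A returned clique is large enough, since $D^{3/k}=r^{3/(k+1)}$. Given a returned certificate, scale it by $1-1/k$ and put mass $1/k$ on $v$. A clique of $G$ containing $v$ avoids all these neighbors, so it has mass $1/k$. Any other clique has mass at most $(1-1/k)/(k-1)=1/k$.

If there is no such vertex, apply theorem 3 to $G[X]$. Since $r/(D+1)^{1-2/k}\ge\frac12r^{3/(k+1)}$, either the returned clique is large enough or case b fails. In the latter event, $\bar{\mathbf x}$ is a certificate. This completes the construction of $P_k$.

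Now give each vertex a capacity $w_i=1$, and let $X$ be the set of vertices with positive capacity. Call $P_k$ on $X$, and stop if it returns a clique. If it returns a certificate $\mathbf x$, subtract from $\mathbf w$ the largest multiple $\lambda\mathbf x$ that keeps $\mathbf w$ nonnegative, and repeat. Each round removes a vertex from $X$ and adds only polynomially many bits to a common denominator of $\mathbf w$.

Let $O$ be a maximum clique. The multipliers $\lambda$ sum to at most $n$, so the total capacity removed from $O$ never exceeds $n/k$. Hence $|X|\ge w(O)\ge m$ at all times. Within $n$ rounds, $P_k$ must therefore return a clique, and it does so on a set of at least $m$ vertices. ∎

**Corollary 2.** *A 3-colorable graph on $n\ge2$ vertices can be colored with $O(n^{1/4}\log n)$ colors in deterministic polynomial time, without semidefinite programming.*

**Proof.** Let $H$ be the subgraph induced by the $r$ vertices still uncolored. If some vertex has degree at least $r^{3/4}$, its neighborhood is bipartite and yields an independent set of size at least $r^{3/4}/2$. Otherwise, theorem 3 yields one of size $\Omega(r^{3/4}/\log n)$. Give this set a new color and repeat. Halving $r$ takes $O(r^{1/4}\log n)$ colors, and these counts sum to $O(n^{1/4}\log n)$. ∎

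## 7 Conclusions

We have shown that annealing the Motzkin-Straus program provably avoids very poor local solutions on graphs covered by a fixed number of cliques, as long as each stage reaches a second-order point. With power payoffs, the same dynamics attain the Karger-Motwani-Sudan exponent, under a weaker hypothesis and without computing any vector coloring.

On vector-colorable graphs, our bound falls short of the semidefinite one by a logarithmic factor. We do not know whether this loss is necessary for program 2.1. Nor do we know whether $1-1/k$ is the true worst-case exponent of the original annealed heuristic.

## Appendix A: Discrete-Time Dynamics and Proof of Theorem 3

Let $\beta=1$, and take $p$ as in corollary 1b, so that $\theta=1/(kL)$. Put $\varepsilon=\theta/(20kn)$ and $\delta=\varepsilon/n$. Starting from $\mathbf h=\mathbf 0$, we lower the function $E$ of equation 4.2 until

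$$
\|\mathbf a-\mathbf x\|_1\le\varepsilon\qquad\text{and}\qquad\nabla^2E\succeq-\delta I. \tag{A.1}
$$

**The dynamics.** The directional derivatives of the two logarithms in equation 4.2 are cumulants of bounded random variables. Along any direction $\mathbf v$ with $\|\mathbf v\|_\infty\le1$, the second derivative of $E$ is therefore at most 2, and the third is at most 10 in absolute value. We use two kinds of steps $\mathbf h\leftarrow\mathbf h+t\mathbf v$.

If $\|\mathbf a-\mathbf x\|_1>\varepsilon$, take $t=\varepsilon^2/4$ and

$$
v_i=\frac{x_i-a_i}{x_i+a_i}=\frac{c_1+\pi_i}{c_1-\pi_i}.
$$

Since $v_i$ is an increasing function of $\pi_i$, this step is payoff-monotonic. By the Cauchy-Schwarz inequality,

$$
\mathbf v'\nabla E=-\sum_i\frac{(x_i-a_i)^2}{x_i+a_i}\le-\frac{\varepsilon^2}2 .
$$

Hence $E$ falls by at least $t\varepsilon^2/2-t^2=\varepsilon^4/16$.

If instead $\nabla^2E$ has an eigenvalue below $-\delta$, compute a unit vector $\mathbf v$ with $\mathbf v'\nabla^2E\,\mathbf v\le-\delta/2$. Choose its sign so that $\mathbf v'\nabla E\le0$, and take $t=\delta/10$. Then $E$ falls by at least $\delta t^2/4-10t^3/6=\delta^3/1200$.

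The cost starts at $(d+1)n^{1-2/p}$ and is always at least $\mathbf y'\mathbf y\ge n^{1-2/p}$. Thus $E$ can fall by at most $\frac12\ln(d+1)$, and conditions A.1 hold after polynomially many steps.

Finite precision suffices. Running the two tests with halved thresholds changes only the constants above, and $\mathbf h$ remains polynomially bounded. All quantities therefore need only polynomially many bits. We return a rational $\bar{\mathbf x}\in\Delta$ with $\|\bar{\mathbf x}-\mathbf x\|_1\le\varepsilon$.

**The nominal size.** The two bounds on the cost give $n\ge N\ge n/(d+1)^{p/(2-p)}$. Moreover,

$$
\frac p{2-p}=\frac{1-2/k+\theta}{1-\theta}\le1-\frac2k+3\theta ,
$$

and $(d+1)^{3\theta}\le e$. Hence

$$
N\ge\frac{n}{e\,(d+1)^{1-2/k}} . \tag{A.2}
$$

**The diagonal mass.** Let $K\succeq0$ have entries in $[-1,1]$. By conditions A.1, its inner product with $\nabla^2E$ is at least $-\varepsilon$. Replacing $\mathbf a$ by $\mathbf x$ in equation 4.3 changes this inner product by at most $5\varepsilon$. So inequality 4.4 holds up to an error of $6\varepsilon$.

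In case a, the proof of lemma 1 now gives $\sum_i\mu_{ii}\ge\theta-6\varepsilon$.

In case b, let $K_{ij}=1$ for $i,j\in O$ and $K_{ij}=0$ otherwise. Since $O$ contains no edge of $H$, we obtain

$$
\sum_i\mu_{ii}\ge\varphi(x(O))-6\varepsilon,\qquad\text{where }\varphi(u)=(2-p)u^2-(1-p)u .
$$

The function $\varphi$ is 4-Lipschitz on $[0,1]$ and increasing for $u\ge1/k$, with $\varphi(1/k)=\theta/k$. As $x(O)\ge1/k-\varepsilon$, we get $\sum_i\mu_{ii}\ge\theta/k-10\varepsilon$.

In both cases, $\sum_i\mu_{ii}\ge\theta/(2k)$.

**The clique.** If $x_i\ge2/N$, then relation 4.6 gives $2x_i\le a_i\le x_i+\varepsilon$. This is impossible, since $\varepsilon<1/n\le1/N$. Hence $a_i\le3/N$ for every $i$, and relation 4.6 gives

$$
\Phi_1(\mathbf y)\ge\frac{\theta N}{6k}.
$$

Round $\mathbf y$ to a positive rational vector, keeping $\Phi_1(\mathbf y)\ge\theta N/(7k)$. Now repeatedly select a vertex $v$ minimizing $(M\mathbf y)_v$ in the remaining graph, and delete it together with its neighbors in $H$.

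Every deleted term of $\Phi_1$ has denominator at least $(M\mathbf y)_v$, and the numerators of these terms sum to $(M\mathbf y)_v$. The deleted terms therefore sum to at most 1, while the remaining terms do not decrease. So the selected vertices form a clique of $G$ of size at least $\theta N/(7k)$. The theorem follows from inequality A.2, since $7e<20$. ∎

## Appendix B: Proof of Proposition 2

**The construction.** Fix an even integer $D>9k_0^2$. There is a constant $0<\eta<1/2$ such that, for all large $n$, some $D$-regular graph $H_1$ on $n$ vertices has two properties:

- Its least eigenvalue is at least $-3\sqrt D$.
- Every set of at most $2\eta n$ vertices induces average degree less than 3. Every such set is therefore 3-colorable.

A random $D$-regular graph has both with high probability, the first by Friedman (2008) and the second by a standard first-moment count.

Next, take a vector 3-colorable graph $H_0$ on $m$ vertices whose independence number is less than $\eta m/2$ (Feige et al., 2004). Replace each of its vertices by a class of $t$ nonadjacent copies. This gives a graph $H_2$ on $n=mt$ vertices with a vector 3-coloring $(\mathbf u_i)$. Let $H$ be the union of $H_1$ and $H_2$, with $t$ large.

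**$H$ is not vector $k_0$-colorable.** Given such a coloring, sum the inner products over the ordered edges of $H_1$. The sum is at most $-nD/(k_0-1)$ and, by the eigenvalue bound, at least $-3n\sqrt D$. This contradicts the choice of $D$.

**$H$ is 13-colorable on average.** Given $\mathbf y\ge0$, let $T$ consist of the $\lceil\eta n\rceil$ heaviest vertices, and let $\tau$ be the least weight in $T$. At least $\eta m/2$ classes meet $T$ in $\eta t/2$ or more vertices, so two of these classes are adjacent. Hence

$$
\mathbf y'B\mathbf y\ge\eta^2t^2\tau^2/2 .
$$

Color $H_1[T]$ properly with three colors, and give all other vertices a fourth color. Let $K^0_{ij}=\frac13+\frac23\mathbf u_i'\mathbf u_j$ when $i$ and $j$ have the same color, and $K^0_{ij}=0$ otherwise.

The matrix $K^0$ has unit diagonal. It is the entrywise product of a matrix $\succeq\mathbf e\mathbf e'/4$ and a matrix $\succeq\mathbf e\mathbf e'/3$, so $K^0\succeq\mathbf e\mathbf e'/12$ by the Schur product theorem. Its entries are nonpositive on all edges of $H$, except possibly the edges of $H_1$ with both ends outside $T$. Therefore $\sum_{i,j}B_{ij}y_iy_jK^0_{ij}\le Dmt\,\tau^2$.

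Finally, put $K=(144K^0-\mathbf e\mathbf e')/143$. This matrix has unit diagonal and satisfies $K\succeq\mathbf e\mathbf e'/13$. Moreover,

$$
143\sum_{i,j}B_{ij}y_iy_jK_{ij}\le\left(144\,Dmt-\frac{\eta^2t^2}2\right)\tau^2 .
$$

The right side is nonpositive once $t\ge288\,Dm/\eta^2$, a bound independent of $\mathbf y$. Thus conditions 4.1 hold with $k=13$. ∎

## References

Abbasi-Zadeh, S., Bansal, N., Guruganesh, G., Nikolov, A., Schwartz, R., & Singh, M. (2020). Sticky Brownian rounding and its applications to constraint satisfaction problems. In *Proc. ACM-SIAM Symp. Discrete Algorithms*.

Absil, P.-A., Mahony, R., & Andrews, B. (2005). Convergence of the iterates of descent methods for analytic cost functions. *SIAM J. Optim.*, *16*, 531–547.

Alon, N., & Kahale, N. (1998). Approximating the independence number via the ϑ-function. *Math. Programming*, *80*, 253–264.

Balasundaram, B., & Butenko, S. (2006). On a polynomial fractional formulation for independence number of a graph. *J. Global Optim.*, *35*, 405–421.

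Bar-Yehuda, R., & Even, S. (1985). A local-ratio theorem for approximating the weighted vertex cover problem. *Ann. Discrete Math.*, *25*, 27–46.

Bomze, I. M. (1997). Evolution towards the maximum clique. *J. Global Optim.*, *10*, 143–164.

Bomze, I. M., Budinich, M., Pelillo, M., & Rossi, C. (2002). Annealed replication: A new heuristic for the maximum clique problem. *Discr. Appl. Math.*, *121*, 27–49.

Boppana, R., & Halldórsson, M. M. (1992). Approximating maximum independent sets by excluding subgraphs. *BIT*, *32*, 180–196.

Borell, C. (1982). Positivity improving operators and hypercontractivity. *Math. Z.*, *180*, 225–234.

Davies, E., Dhawan, A., Methuku, A., Nguyen, H., & Seo, J. (2026). *Fractional colorings of $K_r$-free graphs with local demands.* arXiv:2611.04297.

Deguchi, K., Kawarabayashi, K., Yoneda, H., & Yoneda, M. (2026). *An $O(n^{0.1537})$-coloring algorithm for 3-colorable graphs.* arXiv:2610.35859.

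Feige, U., Langberg, M., & Schechtman, G. (2004). Graphs with tiny vector chromatic numbers and huge chromatic numbers. *SIAM J. Comput.*, *33*, 1338–1368.

Friedman, J. (2008). A proof of Alon's second eigenvalue conjecture and related problems. *Mem. Amer. Math. Soc.*, *195*(910).

Guigues, L. (2026). *Graph normalization: Fast binarizing dynamics for differentiable MWIS.* arXiv:2605.05330.

Halperin, E., Nathaniel, R., & Zwick, U. (2002). Coloring k-colorable graphs using relatively small palettes. *J. Algorithms*, *45*, 72–90.

Hoffman, A. J. (1970). On eigenvalues and colorings of graphs. In B. Harris (Ed.), *Graph theory and its applications* (pp. 79–91). New York: Academic Press.

Karger, D., Motwani, R., & Sudan, M. (1998). Approximate graph coloring by semidefinite programming. *J. ACM*, *45*, 246–265.

Kawarabayashi, K., & Thorup, M. (2012). Combinatorial coloring of 3-colorable graphs. In *Proc. 53rd Ann. Symp. Found. Comput. Sci.*

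Lee, J. D., Panageas, I., Piliouras, G., Simchowitz, M., Jordan, M. I., & Recht, B. (2019). First-order methods almost always avoid strict saddle points. *Math. Programming*, *176*, 311–337.

Losert, V., & Akin, E. (1983). Dynamics of games and genes: Discrete versus continuous time. *J. Math. Biol.*, *17*, 241–251.

Motzkin, T. S., & Straus, E. G. (1965). Maxima for graphs and a new proof of a theorem of Turán. *Canad. J. Math.*, *17*, 533–540.

Pelillo, M. (1995). Relaxation labeling networks for the maximum clique problem. *J. Artif. Neural Networks*, *2*, 313–328.

Pelillo, M., & Torsello, A. (2006). Payoff-monotonic game dynamics and the maximum clique problem. *Neural Computation*, *18*, 1215–1258.

Trevisan, L. (2012). Max cut and the smallest eigenvalue. *SIAM J. Comput.*, *41*, 1769–1786.

Wigderson, A. (1983). Improving the performance guarantee for approximate graph coloring. *J. ACM*, *30*, 729–735.

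Zuckerman, D. (2007). Linear degree extractors and the inapproximability of max clique and chromatic number. *Theory of Computing*, *3*, 103–128.
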